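# The Value of a Prior in Online Learning to Rank When Only Its Marginals Are Known

Claude

*Autonomous unpublished manuscript*

## Abstract

An offline ranker supplies a prior for each item, but rarely says how its errors on different items are related. We determine the lowest Bayes regret that *online learning to rank (OLTR)* can guarantee from per-item priors, over all joint distributions consistent with them. Our results hold in the document-based and cascade click models, for any list length, any horizon $n$, and any beta priors with parameters at least $1/n$. The optimal regret is given by linear programming, up to polylogarithmic factors and an additive term that is near-linear in the number of items. In the document-based model, only items with weak priors contribute to this term. A polynomial-time algorithm attains the optimum with the same accuracy, while Thompson sampling and BayesUCB can miss it by a factor polynomial in $n$.

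## 1 INTRODUCTION

How much online regret does an offline ranker save? Kveton et al. (2022) approached this question by turning offline predictions into beta priors, and bounding the Bayes regret of *Thompson sampling* (TS) and BayesUCB in terms of the prior widths.

Two gaps remain. First, their bounds have no matching lower bound. The bounds also ignore where the priors are located, and so cannot tell whether a prior rules out most items or none. Second, their analysis assumes that the items are independent. A model trained with a per-item loss, as in their experiments, can at best be expected to get each marginal right. If it misreads a query, it errs on many items at once.

We address both gaps. The agent knows the marginal priors, and its Bayes regret is measured under the least favorable joint distribution. We ask for the optimal regret $V$ for *each given collection of priors*. This work makes three contributions.

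First, in the document-based click model, we show that $V$ is the value of an explicit linear program (Theorem 1). This holds for all *regular* priors, a class that includes beta priors with parameters at least $1/n$. The characterization is accurate up to polylogarithmic factors and a polylogarithmic additive cost per item with a weak prior. The dual program compresses each prior into one number, its *anchor*. Ranking each item by the point of its confidence interval nearest to its anchor attains $V$ with the same accuracy.

Second, we characterize $V$ for regular priors in the cascade model, with a polylogarithmic additive cost for every item (Theorem 2). We do not assume that the attraction probabilities are small.

Finally, we show that existing algorithms do not attain $V$. For each of TS and BayesUCB, there are beta priors with $V=O(\log^2 n)$ on which its regret is at least $n^{1/5-o(1)}$ (Theorem 3).

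## 2 SETTING

We write $[K]=\{1,\dots,K\}$, $x^+=\max\{x,0\}$, and $\sigma(z)=1/(1+e^{-z})$. The letter $C$ denotes universal constants, and $x\lesssim y$ means $x\le Cy$.

There are $L$ items with attraction probabilities $\theta_i=\sigma(z_i)$. We mostly work with the log-odds $z_i$. In each round $t\in[n]$, the agent displays a list $I_t$ of $K<L$ items. Given $\theta$, the attractions $Y_{i,t}\sim\mathrm{Ber}(\theta_i)$ are independent across items and rounds. A click model determines the feedback and the mean reward $\mu_I$. In both of our models, the optimal list $I_*$ contains the $K$ most attractive items.

The agent knows $n$ and the priors $Q_1,\dots,Q_L$. Let $\Gamma$ be the set of all joint distributions of $\theta$ with these marginals. For an algorithm $\pi$, define

$$R(\pi,P)=\mathbb E_{\theta\sim P}\Big[\sum_{t=1}^n(\mu_{I_*}-\mu_{I_t})\Big],\qquad V=\inf_\pi\sup_{P\in\Gamma}R(\pi,P).$$

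We call $Q_i$ *regular* if $z_i$ has a density $g_i=e^{-f_i}$ on $\mathbb R$ with $|f_i'''|\le f_i''$, and the value $\nu_i$ of $f_i''$ at the mode is at least $1/(2n)$. For $\mathrm{Beta}(\alpha,\beta)$, we have $f''=(\alpha+\beta)\sigma'$ and $\nu=\alpha\beta/(\alpha+\beta)$. So this prior is regular when $\alpha,\beta\ge1/n$. Gaussian priors on $z_i$ with variance at most $2n$ are also regular.

Throughout, $\ell=\lceil3\log(2nL)\rceil\ge5$ and $\eta=e^{-\ell}$. Item $i$ is *cold* if $\nu_i<12\ell$, and $L_0$ is the number of cold items. An item with $\alpha_i,\beta_i\ge24\ell$ is not cold. The *core* and *scale* of item $i$ are

$$A_i=\{z:g_i(z)\ge\eta\max g_i\},\qquad d_i=\min\{1,\sqrt{12\ell/\nu_i}\}.$$

Each click model comes with a *utility* $\varphi$, either $\sigma(z)$ or $\log(1+e^z)$. Both are increasing and 1-Lipschitz, and $\log\varphi'$ is 1-Lipschitz. Hence, for any two intervals inside a window whose length is bounded by a universal constant,

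$$\frac{\varphi(y')-\varphi(y)}{y'-y}\lesssim\frac{\varphi(x')-\varphi(x)}{x'-x}.\tag{1}$$

Let $W_I=\sum_{i\in I}\varphi(z_i)$, and let $\rho_t=W_{I_*}-W_{I_t}$ be the *utility gap* in round $t$.

## 3 ALGORITHM

### 3.1 Ranking by Anchors

Let $T_{i,t}$ and $M_{i,t}$ be the numbers of times that item $i$ is observed and displayed before round $t$. Let $\hat\theta_{i,s}$ be the mean of its first $s$ observations. With $\mathrm{kl}$ the Bernoulli KL divergence, its confidence interval is

$$\mathcal C_{i,t}=\{z:\ s\,\mathrm{kl}(\hat\theta_{i,s},\sigma(z))\le\ell\ \text{ for all }1\le s\le T_{i,t}\}.$$

If an interval becomes empty, the agent acts arbitrarily.

**Algorithm 1** AnchorRank.

1. Compute anchors $c_1,\dots,c_L$ from the priors (Section 3.2).
2. In round $t$, let $U_{i,t}$ be the point of $\mathcal C_{i,t}$ nearest to $c_i$.
3. Display the $K$ items with the largest $U_{i,t}$, in uniformly random order.

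Very high anchors give a prior-free UCB algorithm, and anchors at the prior modes start from the offline ranking. The difficulty is in choosing between these extremes for each item.

### 3.2 Computing the Anchors

Let $\lfloor z\rfloor_\eta$ be $z$ rounded down to a multiple of $\eta$, and let $G_i=\{\lfloor z\rfloor_\eta:z\in A_i\}$. Define

$$q_i(a)=\mathbb P(z_i\in A_i,\ \lfloor z_i\rfloor_\eta=a),\qquad B_i(x)=n\sum_{a\in G_i}q_i(a)(\varphi(a)-\varphi(x))^+.$$

Informally, $B_i(x)$ is the price of assuming that $z_i\le x$. Let $J(a,x)=(\sigma(x)-\sigma(a))(x-a)$. This is the sum of the two KL divergences between $\mathrm{Ber}(\sigma(a))$ and $\mathrm{Ber}(\sigma(x))$.

A *scenario* $\xi$ consists of a vector $a\in\prod_iG_i$, a set $O$ of $K$ items with the largest $a_i$, an integer $m\in[K]$, and a set $S$ of *challengers* disjoint from $O$. Each challenger $j$ has a level $x_j\in G_j$ and a count $N_j\in[n]$, such that:

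- **(S1)** $4\ell\eta\le x_j-a_j\le2d_j$ and $N_jJ(a_j,x_j)\le1$ for all $j\in S$.
- **(S2)** At least $m$ items $i\in O$ have $a_i\le\min_{j\in S}x_j$, and $\sum_{j\in S}N_j\le nm$.

Condition (S1) says that $N_j$ displays cannot reliably separate $a_j$ from $x_j$. Condition (S2) says that the challengers compete for $m$ positions. The cost of challenger $j$ is $v_j(\xi)=N_j(\varphi(x_j)-\varphi(a_j))$.

Let $\Psi$ be the value of the following finite linear program in weights $w_\xi\ge0$:

$$\begin{aligned}\max\ &\sum_\xi w_\xi\sum_{j\in S}v_j(\xi)\\ \text{s.t. }&\sum_{\xi:\,a_i=a}w_\xi\le q_i(a)&&\forall i\in[L],\ a\in G_i,\\ &\sum_{\xi:\,j\in S,\,x_j\ge x}w_\xi v_j(\xi)\le B_j(x)&&\forall j\in[L],\ x\in G_j.\end{aligned}\tag{2}$$

The first constraints make the scenarios respect the marginals. The second say that the agent cannot be forced to spend more on testing an item than it would lose by not testing it.

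By duality, there are $\psi_i(a),\kappa_j(x)\ge0$ such that

$$\sum_{i,a}q_i(a)\psi_i(a)+\sum_{j,x}\kappa_j(x)B_j(x)=\Psi,$$

and every scenario satisfies $\sum_{j\in S}v_j(\xi)\big(1-\sum_{x\le x_j}\kappa_j(x)\big)\le\sum_i\psi_i(a_i)$.

Let $\bar x_j$ be the smallest point of $G_j$ with $\sum_{x\le\bar x_j}\kappa_j(x)\ge1/2$, or $\max G_j$ if there is none. The anchor is $c_j=\bar x_j-d_j/\ell$. Since $B_j$ is non-increasing and vanishes at $\max G_j$, we have $\sum_jB_j(\bar x_j)\le2\Psi$. Moreover,

$$\sum_{j\in S}v_j(\xi)\le2\sum_{i=1}^L\psi_i(a_i)\quad\text{whenever }x_j<\bar x_j\text{ for all }j\in S.\tag{3}$$

**Running time.** We assume that the prior densities, modes, and distribution functions can be evaluated efficiently. By Lemma 4 (Appendix A), the dual has $\mathrm{poly}(n,L)$ variables. To find its most violated constraint, enumerate $m$, $\min_{i\in O}a_i$, and $\min_{j\in S}x_j$. The violation is a sum over items. So it is maximized by a dynamic program that tracks $|O|$, the item count in (S2), and $\sum_jN_j$. The ellipsoid method (Grötschel et al., 1988) then solves the dual in $\mathrm{poly}(n,L)$ time. An additive error of 1 in the objective and constraints changes only the constants below.

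## 4 DOCUMENT-BASED CLICK MODEL

### 4.1 Click Model

In the *document-based click model (DCTR)*, the attractions of all displayed items are observed, and $\mu_I=\sum_{i\in I}\theta_i$. We take $\varphi=\sigma$, so the regret in round $t$ is $\rho_t$.

### 4.2 Regret Bounds

**Theorem 1.** *In the DCTR, for any regular priors and any $K<L$ and $n$,*

$$\frac{\Psi}{C\ell^3}\ \le\ V\ \le\ \sup_{P\in\Gamma}R(\mathrm{AnchorRank},P)\ \le\ C\ell^3(\Psi+L_0+1).$$

*The lower bound holds under a single $P\in\Gamma$, even for algorithms that know $P$.*

When no item is cold, the worst-case regret of AnchorRank is $O(\ell^6V+\ell^3)$. So one number per item carries all that the marginals are worth, up to logarithmic terms.

For beta priors, Theorem 1 recovers the DCTR bound of Kveton et al. (2022), up to logarithmic factors and without independence. To see this, let $\Delta_j=\sigma(x_j)-\sigma(a_j)$. By (S1), $N_j\Delta_j^2\le1$. The core is the set where $(\alpha_j+\beta_j)\,\mathrm{kl}(\mathbb E\theta_j,\sigma(z))\le\ell$, so Pinsker's inequality gives $\Delta_j^2\lesssim\ell/(\alpha_j+\beta_j)$. Since $\sum_\xi w_\xi\le1$, the Cauchy-Schwarz inequality yields

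$$\Psi\lesssim\sqrt{\ell Kn\sum_{i=1}^L\min\Big\{1,\frac n{\alpha_i+\beta_i}\Big\}}\lesssim\sqrt{\ell KLn\log\Big(1+\frac nL\sum_{i=1}^L\frac1{\alpha_i+\beta_i}\Big)}.$$

This relaxation can be very loose. In Section 6, it exceeds $\sqrt n$ while $\Psi$ is polylogarithmic.

The marginals need not be exact. A measure whose marginals are at most $Q_i$ can be *completed* to a member of $\Gamma$, by adding the suitably normalized product of the residual marginals. So if the true marginals are at most $b\,Q_i$, our upper bounds grow by a factor of at most $b$.

### 4.3 Proof of Theorem 1

We carry both utilities and two parameters $\Lambda,k\ge1$ through the proof, so that Section 5 can reuse it. In the DCTR, $\Lambda=k=1$.

**Upper bound.** Let $\mathcal E$ be the event that $z_i\in A_i\cap\mathcal C_{i,t}$ for all $i$ and $t$. By Lemmas 4 and 5, $\mathbb P(\bar{\mathcal E})\le3nL\eta$ under any $P\in\Gamma$. So $\bar{\mathcal E}$ contributes at most 1 to the regret.

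Suppose that $\mathcal E$ holds, and that $M_{j,t}+1\le\Lambda(T_{j,t}+1)$ for all $j$ and $t$. Then $U_{i,t}$ lies between $z_i$ and $c_i$. Let $a_i=\lfloor z_i\rfloor_\eta$ and $b_i=(\varphi(z_i)-\varphi(c_i))^+$.

In round $t$, match the items $i\in I_*\setminus I_t$ one-to-one with the items $j\in I_t\setminus I_*$. Then $\rho_t$ is the sum of the *losses* $\varphi(z_i)-\varphi(z_j)$ of the pairs. Since $U_{j,t}\ge U_{i,t}\ge\min\{z_i,c_i\}$,

$$\varphi(z_i)-\varphi(U_{j,t})\le b_i.\tag{4}$$

Let $h=U_{j,t}-z_j$. Each pair falls into one of four cases.

*Case 1: $h\le0$.* The loss is at most $b_i$, by (4).

*Case 2: $h>d_j$.* The loss is at most $b_i+\varphi(U_{j,t})-\varphi(z_j)$. Let $F_\varphi$ be the sum of $\varphi(U_{j,t})-\varphi(z_j)$ over all such pairs in all rounds, and let $F_\sigma$ be the same sum with $\sigma$ in place of $\varphi$. Since $z_j\in A_j$ and $U_{j,t}\le c_j\le\max A_j$, Lemma 4 shows that $j$ is cold, and thus $h>1$. Lemma 5 gives $\sigma(U_{j,t})-\sigma(z_j)\lesssim\Lambda\ell/(M_{j,t}+1)$. Therefore,

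$$F_\sigma\lesssim\Lambda\ell^2L_0.\tag{5}$$

*Case 3: $0<h\le d_j$ and $z_i\ge U_{j,t}+h/\ell$.* By (1) and (4), $\varphi(U_{j,t})-\varphi(z_j)\lesssim\ell b_i$. So the loss is $\lesssim\ell b_i$.

*Case 4: $0<h\le d_j$ and $z_i<U_{j,t}+h/\ell$.* Here $a_j\le a_i<c_j+d_j/\ell=\bar x_j$, so $a_i\in G_j$. Pairs with $a_i-a_j<4\ell\eta$ lose at most $5nK\ell\eta\lesssim1$ in total. We call the remaining pairs *exploratory*. They satisfy $a_i-a_j\le2h\le2d_j$ and $z_i-z_j\le2(a_i-a_j)$. By (1), their loss is $\lesssim\varphi(a_i)-\varphi(a_j)$. By (1) and Lemma 5,

$$J(a_j,a_i)\lesssim J(z_j,U_{j,t})\lesssim\frac{\Lambda\ell}{M_{j,t}+1}.\tag{6}$$

We now turn the exploratory pairs into scenarios. Rank the items of $I_*$ starting from the least attractive. Fix $m\in\{1,2,4,\dots\}$ with $m\le K$, and take the exploratory pairs where $i$ has a rank in $[m,2m)$. There are at most $nm$ of them.

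Let $S$ be the set of items $j$ in these pairs. For $j\in S$, sort the values $a_i$ of its partners, with multiplicity, as $y_1\ge y_2\ge\dots$. Among the first $r$ of these pairs, one has $M_{j,t}+1\ge r$. Since $J(a_j,\cdot)$ increases above $a_j$, (6) gives $rJ(a_j,y_r)\lesssim\Lambda\ell$.

Let $r_j$ maximize $r(\varphi(y_r)-\varphi(a_j))$. Set $x_j=y_{r_j}$ and $N_j=\min\{r_j,\lfloor1/J(a_j,x_j)\rfloor\}$. Since $J(a_j,x_j)\le(x_j-a_j)^2/4\le1$, we have $N_j\ge1$ and $r_j\lesssim\Lambda\ell N_j$. Hence

$$\sum_r(\varphi(y_r)-\varphi(a_j))\le r_j(\varphi(x_j)-\varphi(a_j))\sum_{r=1}^n\frac1r\lesssim\Lambda\ell^2N_j(\varphi(x_j)-\varphi(a_j)).$$

With $O=I_*$, these choices satisfy (S1) and (S2), and $x_j<\bar x_j$ for all $j\in S$. By (3), the pairs for this $m$ lose $\lesssim\Lambda\ell^2\sum_i\psi_i(a_i)$. There are at most $\ell$ values of $m$. Each item is in at most one pair per round, so the four cases add up to

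$$\sum_t\rho_t\lesssim\Lambda\ell^3\sum_{i=1}^L\big(\psi_i(a_i)+nb_i\big)+F_\varphi+1.\tag{7}$$

The $i$-th summand depends only on $z_i$, so its expectation is the same under every $P\in\Gamma$. Lemma 6 and (5) now give the upper bound.

**Lower bound.** Let $w$ solve (2). For each scenario with $w_\xi>0$, we define a product distribution $P_\xi$ of $z$. For $i\notin S$, draw $z_i$ from its prior conditioned on $z_i\in A_i$ and $\lfloor z_i\rfloor_\eta=a_i$. For $j\in S$, let $\varepsilon_j=(x_j-a_j)/\ell\ge4\eta$ and draw

$$z_j^-\sim\mathrm{Unif}[a_j-2\varepsilon_j,a_j-\varepsilon_j],\qquad z_j^+\sim\mathrm{Unif}[x_j+\varepsilon_j,x_j+2\varepsilon_j].$$

With probability $p_j=N_j/(8kn)$, challenger $j$ is *raised* and $z_j=z_j^+$. Otherwise $z_j=z_j^-$.

Let $\lambda_j$ be the $K$-th largest entry of $z_{-j}=(z_i)_{i\ne j}$. Define

$$\rho_{j,t}=\mathbb 1\{j\in I_t\}(\varphi(\lambda_j)-\varphi(z_j))^++\mathbb 1\{j\notin I_t\}(\varphi(z_j)-\varphi(\lambda_j))^+.$$

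In the matching above, this term vanishes for unmatched items. For a matched item, it is at most the loss of its pair. Thus $\rho_t\ge\frac12\sum_j\rho_{j,t}$.

Fix $j\in S$, and let $E_j$ be the event that at most $m/(2k)$ other challengers are raised. By (S2) and Markov's inequality, $P_\xi(E_j)\ge3/4$. The items in $O$ ensure that $\lambda_j\ge a_j$. On $E_j$, the only other items that can reach $x_j+\eta$ are at most $K-m$ items of $O$ and at most $m-1$ raised challengers. So $\lambda_j<x_j+\eta$. By (1), on $E_j$,

$$\min\{\varphi(\lambda_j)-\varphi(z_j^-),\ \varphi(z_j^+)-\varphi(\lambda_j)\}\gtrsim(\varphi(x_j)-\varphi(a_j))/\ell.$$

Condition on $z_{-j}$ and $z_j^\pm$, and write $\mathbb P_\pm$ for the law of the interaction when $z_j=z_j^\pm$. Let $H$ be the event that $j$ is displayed fewer than $N_j/2$ times. It is determined by the attractions of $j$ at its first $N_j$ displays, together with randomness whose law does not depend on $z_j$. The KL divergence between the two laws of these variables is at most $N_jJ(z_j^-,z_j^+)\lesssim1$, by (1) and (S1). The Bretagnolle-Huber inequality, $\mathbb P_-(\bar H)+\mathbb P_+(H)\ge\frac12e^{-\mathrm{KL}}$, then shows that the expected number of rounds in which $j$ is wrongly displayed or omitted is at least

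$$(1-p_j)\frac{N_j}2\,\mathbb P_-(\bar H)+p_j\frac n2\,\mathbb P_+(H)\gtrsim\frac{N_j}k.$$

Therefore, for any algorithm that sees at most the attractions of the displayed items,

$$\mathbb E_{P_\xi}\Big[\mathbb 1\{E_j\}\sum_t\rho_{j,t}\Big]\gtrsim\frac{v_j(\xi)}{k\ell}.\tag{8}$$

By Lemma 7, the marginals of $\sum_\xi w_\xi P_\xi$ are at most $C\ell^2$ times the priors. We divide this measure by $C\ell^2$ and complete it to $P\in\Gamma$. Regret is non-negative, so summing (8) over challengers and scenarios gives $R(\pi,P)\gtrsim\Psi/\ell^3$ for every $\pi$. ∎

## 5 CASCADE MODEL

### 5.1 Click Model

In the *cascade model (CM)*, the user scans the list from the top and leaves after clicking on the first attractive item. Only the scanned items are observed, and $\mu_I=1-\prod_{i\in I}(1-\theta_i)$. We take $\varphi(z)=\log(1+e^z)$, so that $\mu_I=1-e^{-W_I}$ and

$$e^{-W_{I_*}}\rho_t\ \le\ \mu_{I_*}-\mu_{I_t}\ \le\ e^{-W_{I_t}}\min\{1,\rho_t\}.\tag{9}$$

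The weight of a mistake now depends on the unknown $W_{I_*}$, so we use one program for each of its possible sizes. For $k\in[\ell]$, let $\Psi_k$ be the value of (2) restricted to scenarios with $\sum_{i\in O}\lfloor K\varphi(a_i)\rfloor\le Kk$. The restriction adds one counter to the dynamic program. Let

$$\Psi_{\mathrm{CM}}=\sum_{k=1}^\ell e^{-k}\Psi_k.$$

Let $\underline z_{i,t}$ and $\overline z_{i,t}$ be the endpoints of $\mathcal C_{i,t}$. A list $I$ is *resolved* in round $t$ if $\sum_{i\in I}(\varphi(\overline z_{i,t})-\varphi(\underline z_{i,t}))\le1$.

**Algorithm 2** CascadeAnchorRank. All lists are displayed in uniformly random order.

1. Display the $K$ items with the largest $\overline z_{i,t}$, for as long as this list is unresolved.
2. In the first round where it is resolved, call it $I^\circ$ and set $k=\lceil\sum_{i\in I^\circ}\varphi(\overline z_{i,t})\rceil$.
3. If $k>\ell$, display $I^\circ$ from then on. Otherwise continue with Algorithm 1, using the anchors of program $k$ and keeping all observations.

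### 5.2 Regret Bounds

**Theorem 2.** *In the CM, for any regular priors and any $K<L$ and $n$,*

$$\frac{\Psi_{\mathrm{CM}}}{C\ell^5}\ \le\ V\ \le\ \sup_{P\in\Gamma}R(\mathrm{CascadeAnchorRank},P)\ \le\ C\ell^5(\Psi_{\mathrm{CM}}+L).$$

*The lower bound holds under a single $P\in\Gamma$, even for algorithms that know $P$.*

Kveton et al. (2022) observed empirically that their CM bound loosens as the attraction probabilities grow. Theorem 2 reflects high attraction probabilities through the factors $e^{-k}$. The random order is what lets our analysis keep them. In a sorted list, the last item may be examined with probability about $e^{-k}$, which would cancel the gain.

### 5.3 Proof of Theorem 2

**Upper bound.** By (9) and Lemma 8, rounds with an unresolved list contribute $\lesssim\ell^3L$. These include all rounds of step 1.

On $\mathcal E$, we have $k-2\le W_{I^\circ}\le W_{I_*}\le k$. If $k>\ell$, the remaining regret is at most $ne^{2-\ell}\lesssim1$.

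Now fix any $\theta$ with $W_{I_*}\le\ell$. Since $\theta_i\le\varphi(z_i)$, every list has $\sum_{i\in I}\theta_i\le\ell$. Generate the order by sorting independent uniform keys in $[0,1]$. If the key of item $j$ is below $1/(2\ell)$, an attractive item precedes it with probability at most $1/2$. So each display of $j$ is observed with conditional probability at least $1/(4\ell)$. Except with probability $nL\eta$, no item has $4\ell^2$ consecutive unobserved displays. We may therefore take $\Lambda=4\ell^2$.

Assume this event, $\mathcal E$, and $k\le\ell$. The scenarios built in Section 4.3 belong to program $k$, because $W_{I_*}\le k$. So (5) and (7) hold for the rounds of step 3. The confidence intervals are nested, which has two consequences.

First, any resolved list in step 3 satisfies

$$W_{I_t}\ge\sum_{j\in I_t}\varphi(U_{j,t})-1\ge\sum_{i\in I^\circ}\varphi(U_{i,t})-1\ge k-3.$$

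By (9), its regret is at most $e^{3-k}\rho_t$.

Second, $\varphi(U_{j,t})\le k$ for all $j$. Since $\varphi'=e^\varphi\sigma'$, we get $e^{-k}F_\varphi\le F_\sigma\lesssim\ell^4L$.

Multiply (7) by $e^{3-k}$. The index $k$ is random, so we bound the first term by its sum over all $k\in[\ell]$. Applying Lemma 6 to each program gives the upper bound.

**Lower bound.** Fix $k\in[\ell]$, and apply the construction of Section 4.3 to program $k$. The $K$ largest values $\varphi(a_i)$ sum to at most $k+1$. Undoing the rounding adds at most $K\eta\le1$.

Every challenger has $\varphi(a_j)\le(k+1)/K$. Since $\varphi'\le\varphi$, raising it adds at most $C\min\{1,k/K\}$. On $E_j$, at most $K/(2k)$ challengers other than $j$ are raised. Hence $W_{I_*}\le k+C$ on $E_j$, whether or not $j$ is raised.

By (8), (9), and Lemma 7, some $P\in\Gamma$ forces regret $\gtrsim e^{-k}\Psi_k/(k\ell^3)$ on every algorithm. We choose the $k$ that maximizes $e^{-k}\Psi_k$. ∎

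## 6 COMPARISON TO TS AND BAYESUCB

The algorithms of Kveton et al. (2022) keep a separate beta posterior for each item. TS ranks by independent posterior samples, and BayesUCB ranks by the posterior $(1-\delta)$-quantiles.

**Theorem 3.** *Let $K=1$, so that the two click models coincide. Let $\pi$ be TS, or BayesUCB with any $\delta=\delta(n)\in(0,1/2]$. For every large $n$, there are $L\le3$ regular beta priors with $V=O(\log^2n)$ and a $P\in\Gamma$ with $R(\pi,P)\ge n^{1/5-o(1)}$.*

By Theorem 1, AnchorRank has polylogarithmic regret on these priors.

*Proof.* We use that $\mathrm{Beta}(\alpha,\beta)$ is sub-Gaussian with variance proxy $1/(4(\alpha+\beta+1))$ (Marchal and Arbel, 2017).

For $N$ and $\gamma$ chosen below, let $\tau=N^{-1/2}$ and $x=\tau\sqrt{(\gamma/2)\log n}$. Item 1 has prior $\mathrm{Beta}(N/2,N/2)$. Its density at $\frac12+y$ is $\gtrsim\sqrt N(1-4y^2)^{N/2-1}$. So the interval $X=\frac12+x+[2\tau,3\tau]$ has prior mass at least $n^{-\gamma-o(1)}$.

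Item 2 has prior mean $\frac12+x$ and very large pseudo-counts. We take them large enough that $\mathbb E|\theta_2-\frac12-x|\le n^{-2}$ and that its score stays within $\tau$ of $\frac12+x$ in all rounds. For TS, the latter holds with probability $1-o(1)$ whatever the clicks are.

**TS, and BayesUCB with $\delta\ge n^{-1/3}$.** Let $N=n^{3/5}$ and $\gamma=1/2$. Add item 3 with prior $\mathrm{Beta}(\frac12\log_2n,1)$. Then $\mathbb P(\theta_3\le\frac12)=n^{-1/2}$ and $\mathbb P(\theta_3\le\frac12+1/\log n)\le5n^{-1/2}$.

Under any $P\in\Gamma$, item 3 is optimal with gap at least $1/(2\log n)$, except with probability $O(n^{-1/2})$. With three items, UCB1 (Auer et al., 2002) has regret $O(\Delta^{-1}\log n)$ at minimum gap $\Delta$, and $O(\sqrt{n\log n})$ always. Hence $V=O(\log^2n)$.

Choose $P$ so that $\theta_2$ is independent of the rest and $\{\theta_1\in X,\ \theta_3\le\frac12\}$ has probability at least $n^{-1/2-o(1)}$. Condition on this event and on $\theta_2\le\frac12+x+\tau$. Every round without item 1 then costs at least $\tau$.

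BayesUCB never displays item 1, because its score is at most $\frac12+\sqrt{2/3}\,x<\frac12+x-\tau$.

For TS, Hoeffding's inequality shows that, with probability $1-o(1)$, the posterior mean of item 1 after any $s\le n^{0.55}$ observations is at most

$$\tfrac12+\big(s(x+3\tau)+\sqrt{s\log n}\big)/N\le\tfrac12+\tau.$$

While this holds, its sample reaches $\frac12+x-\tau$ with probability at most $e^{-2N(x-2\tau)^2}=n^{-1/2+o(1)}$ per round. By Markov's inequality, item 1 is displayed fewer than $n^{0.55}$ times with probability $1-o(1)$.

So both algorithms have regret at least $n^{-1/2-o(1)}n\tau=n^{1/5-o(1)}$.

**BayesUCB with $\delta<n^{-1/3}$.** Use only items 1 and 2, with $N=n^{3/2}$ and $\gamma=1/4$. Always displaying item 2 shows that $V\lesssim n\tau e^{-2Nx^2}+1\lesssim1$.

Let $P$ be the product prior. With probability $1-o(1)$, we have $|\theta_1-\frac12|\le x/2$ and $\theta_2\ge\frac12+x-\tau$, and the difference $D$ between the clicks and skips of item 1 stays $O(\sqrt{n\log n})$.

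The likelihood ratio of $\frac12+y$ to $\frac12$ is at most $e^{2yD}$, whose prior mean is at most $e^{D^2/(2N)}=1+o(1)$. On $X$, the ratio is at least $1-o(1)$. So $X$ keeps posterior mass at least $n^{-1/4-o(1)}>\delta$, and item 1 is always displayed. The regret is at least $(1-o(1))\,n(x/2-\tau)\ge n^{1/4}$. ∎

## 7 RELATED WORK

Table 1 summarizes the closest guarantees. To our knowledge, no earlier work characterizes the regret of OLTR for each given collection of marginals, even for $K=1$.

| Work | Prior | Sense of optimality |
|---|---|---|
| Kveton et al. (2015b); Vial et al. (2022) | None | Worst case over $\theta$, in the DCTR and CM |
| Kveton et al. (2022) | Independent betas | Upper bounds only |
| Lai (1987); Atsidakou et al. (2023) | Fixed and smooth, $K=1$ | Order $\log^2n$ as $n\to\infty$ |
| Sellke and Valiant (2026) | Independent, $K=1$ | Factor 2, for the number of mistakes |
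| This work | Regular marginals, any dependence | Each prior, $K$, and $n$, up to polylogarithmic factors and additive $\tilde O(L_0+1)$ (DCTR) or $\tilde O(L)$ (CM) |

*Table 1: Related regret guarantees.*

Optimizing against the worst joint distribution with given marginals is well established (Meilijson and Nádas, 1979; Agrawal et al., 2012; Carroll, 2017; Chen et al., 2022). The separable dual variables $\psi_i$, and their computation by a separation oracle, come from that literature. Our contribution is a family of scenarios that is tractable and also captures the cost of adaptive learning.

The balance between $B_j$ and the cost of exploration resembles the reservation value of Weitzman (1979). Zhang and Bareinboim (2017) clip UCBs at known bounds on the means. Our anchors differ in that they are chosen jointly and may often lie below the true value. The effect of the display order on learning in the CM was noted by Kveton et al. (2015a) and Combes et al. (2015). Liu and Li (2016) and Simchowitz et al. (2021) study misspecified priors. The latter bound the loss by the total variation distance between joint priors, which can be 1 between two members of $\Gamma$.

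## 8 CONCLUSIONS

We characterized the value of regular per-item priors under unknown dependence in two click models, up to polylogarithmic factors and additive terms. One family of linear programs yields both the hard joint distribution and a polynomial-time algorithm.

The results have limits. Our algorithms are within factors $\ell^6$ and $\ell^{10}$ of $V$, plus the additive terms, and we did not optimize these factors or the degree of the running time. Optimality is with respect to the worst dependence, so an agent that knows the items to be independent may do better. Multimodal priors and the dependent click model remain open.

## References

S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Price of correlations in stochastic optimization. *Operations Research*, 2012.

A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis, and S. Sanghavi. Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*, 2023.

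P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.

G. Carroll. Robustness and separation in multidimensional screening. *Econometrica*, 2017.

L. Chen, W. Ma, K. Natarajan, D. Simchi-Levi, and Z. Yan. Distributionally robust linear and discrete optimization with marginals. *Operations Research*, 2022.

R. Combes, S. Magureanu, A. Proutiere, and C. Laroche. Learning to rank: Regret lower bounds and efficient algorithms. *SIGMETRICS*, 2015.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

B. Kveton, C. Szepesvári, Z. Wen, and A. Ashkan. Cascading bandits: Learning to rank in the cascade model. *ICML*, 2015a.

B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015b.

B. Kveton, O. Meshi, Z. Qin, and M. Zoghi. On the value of prior in online learning to rank. *AISTATS*, 2022.

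T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 1987.

C.-Y. Liu and L. Li. On the prior sensitivity of Thompson sampling. *ALT*, 2016.

O. Marchal and J. Arbel. On the sub-Gaussianity of the beta and Dirichlet distributions. *Electronic Communications in Probability*, 2017.

I. Meilijson and A. Nádas. Convex majorization with an application to the length of critical paths. *Journal of Applied Probability*, 1979.

M. Sellke and G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

M. Simchowitz, C. Tosh, A. Krishnamurthy, D. Hsu, T. Lykouris, M. Dudík, and R. Schapire. Bayesian decision-making under misspecified priors with applications to meta-learning. *NeurIPS*, 2021.

D. Vial, S. Sanghavi, S. Shakkottai, and R. Srikant. Minimax regret for cascading bandits. *NeurIPS*, 2022.

M. Weitzman. Optimal search for the best alternative. *Econometrica*, 1979.

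J. Zhang and E. Bareinboim. Transfer learning in multi-armed bandits: A causal approach. *IJCAI*, 2017.

## A TECHNICAL LEMMAS

We drop the item index when it is fixed.

**Lemma 4.** *For a regular prior:*

1. *$\mathbb P(z\notin A)\le\eta$.*
2. *$A$ is an interval of length at most $2+4n\ell$, and at most $d$ if the item is not cold.*
3. *If $y$ and $y'$ are within $d$ of $A$ and $|y-y'|\le10d/\ell$, then $g(y)\lesssim g(y')$.*

*Proof.* Shift the convex function $f$ so that its minimum is $f(0)=0$. We argue for $t\ge0$, as the other side is analogous.

Let $f(t_0)=\ell$. By convexity, $f(t)\le\ell t/t_0$ on $[0,t_0]$, and the reverse holds beyond $t_0$. So the mass beyond $t_0$ is at most $\eta/(1-\eta)$ times the mass of $[0,t_0]$. This proves the first claim.

Since $f''(t)\ge\nu e^{-t}$, we have $f(t)\ge\nu(t-1+e^{-t})$. This is at least $\nu(t-1)$, and at least $\nu t^2/3$ for $t\le1$. The second claim follows.

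Integrating $f'''\le f''$ gives $f''\le\nu+f'$. Thus

$$f(t)\ge\int_0^t\frac{f'(u)f''(u)}{\nu+f'(t)}\,du=\frac{f'(t)^2}{2(\nu+f'(t))},$$

and so $f'\le2\ell+\sqrt{2\nu\ell}$ on $A$. The function $\log(\nu+f')$ has slope at most 1. Hence $f'\lesssim\nu d+\ell+\sqrt{\nu\ell}$ within $d$ of $A$. This is $\lesssim\ell/d$, because $\nu d^2\le12\ell$ and $d\le1$. The third claim follows. ∎

**Lemma 5.** *For any $\theta$, with probability at least $1-2nL\eta$, $z_i\in\mathcal C_{i,t}$ for all $i$ and $t$. For any $y<y'$ in $\mathcal C_{i,t}$, with $p=\sigma(y)$ and $q=\sigma(y')$,*

$$T_{i,t}(q-p)^2\le16\ell\,q(1-p),\qquad(T_{i,t}+1)(q-p)\min\{y'-y,1\}\lesssim\ell.$$

*Proof.* The first claim follows from the Chernoff and union bounds.

Let $\mathsf H^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2$. The Hellinger distance $\mathsf H$ is a metric and $\mathsf H^2\le\mathrm{kl}$. So $T_{i,t}\mathsf H^2(p,q)\le4\ell$. Both inequalities now follow from

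$$\mathsf H^2(p,q)\ge\frac{(q-p)^2}{4q}+\frac{(q-p)^2}{4(1-p)}\ge\frac{(q-p)^2}{4q(1-p)}=\frac{(q-p)(1-e^{y-y'})}4.\qquad∎$$

**Lemma 6.** *For program (2), or any of its restrictions, with value $\Psi$,*

$$\sum_{i=1}^L\mathbb E\Big[\mathbb 1\{z_i\in A_i\}\Big(\psi_i(\lfloor z_i\rfloor_\eta)+n(\varphi(z_i)-\varphi(c_i))^+\Big)\Big]\lesssim\Psi+1.$$

*Proof.* The terms $\psi_i$ contribute at most $\Psi$. For the others, shift the integration variable by $d/\ell$. This changes $\varphi'$ by at most a constant factor, and likewise $g$, by Lemma 4. Therefore,

$$\int_A(\varphi-\varphi(c))^+g\ \lesssim\int_{A+d/\ell}(\varphi-\varphi(\bar x))^+g\ \le\ \frac{B(\bar x)}n+\eta+\eta(4+4n\ell).$$

The last two terms account for rounding and for the part outside $A$. Multiply by $n$, sum over the items, and use $\sum_iB_i(\bar x_i)\le2\Psi$. ∎

**Lemma 7.** *If $w$ is feasible in (2), then the marginal density of $z_j$ under $\sum_\xi w_\xi P_\xi$ is at most $C\ell^2g_j$ for every $j$.*

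*Proof.* By the first constraint of (2), the scenarios with $j\notin S$ contribute at most $g$. Split the others into $O(\ell)$ dyadic classes $\varepsilon_j\in[\varepsilon,2\varepsilon)$. In a non-empty class, $2\eta\le\varepsilon\le2d/\ell$. It suffices to show that each class contributes $\lesssim\ell g(y)$ at any point $y$. We may assume that $y$ is within $d$ of $A$, since the contribution is zero otherwise.

*Low values.* A scenario contributes only if $a_j\in[y,y+4\varepsilon]$, and then it contributes at most $w_\xi/\varepsilon$. By the first constraint and Lemma 4, the total is at most $\varepsilon^{-1}\int_{A\cap[y,y+5\varepsilon]}g\lesssim g(y)$.

*Raised values.* Let $D=\ell\varepsilon\le2$. A scenario contributes at most $w_\xi p_j/\varepsilon$, and only if $x_j\in[y-4\varepsilon,y]$ and $a_j\in[y-3D,y-D]$. So it suffices to show that $\sum w_\xi p_j\lesssim Dg(y)$ over these scenarios.

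Suppose first that $f'(y)\le4/D$. By convexity, $g\le e^{12}g(y)$ on $[y-3D,y]$. The first constraint then gives $\sum w_\xi\lesssim Dg(y)$.

Suppose now that $f'(y)>4/D$. By (1), $p_j\le N_j/n\lesssim v_j(\xi)/(nD\varphi'(y))$. Let $x$ be the smallest level $x_j$ among these scenarios. The second constraint gives

$$\sum w_\xi p_j\lesssim\frac{B(x)}{nD\varphi'(y)}\le\frac1{D\varphi'(y)}\int_x^\infty(\varphi-\varphi(x))\,g.$$

By Lemma 4, the integral over $[x,y]$ is $\lesssim\varepsilon^2\varphi'(y)g(y)$. For $t\ge0$, convexity gives $g(y+t)\le g(y)e^{-4t/D}$. We also have $\varphi(y+t)-\varphi(x)\lesssim\varphi'(y)(t+D)e^t$ and $e^t\le e^{2t/D}$. So the remaining integral is $\lesssim D^2\varphi'(y)g(y)$, which completes the proof. ∎

**Lemma 8.** *In the CM, for any $\theta$ and any algorithm,*

$$\mathbb E\Big[\sum_{t=1}^n\mathbb 1\{I_t\text{ is unresolved}\}\,e^{-W_{I_t}}\Big]\lesssim\ell^3L.$$

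*Proof.* Rounds with $W_{I_t}>\ell$ contribute at most $n\eta$. Since $e^{-W_{I_t}}$ is the probability of no click, the rest equals the expected number of rounds with an unresolved list, $W_{I_t}\le\ell$, and no click. We count these rounds on the event of Lemma 5, whose complement contributes at most 1.

Fix such a round. For $j\in I_t$, let $s=T_{j,t}$, let $Z_j$ be the number of zeros among its observations, and let $p\le q$ be the endpoints of $\sigma(\mathcal C_{j,t})$. We claim that

$$\sum_{j\in I_t}\frac1{Z_j+1}\gtrsim\frac1{\ell^2}.\tag{10}$$

This is immediate if some $Z_j<4\ell$. Otherwise, $\mathsf H^2\le\mathrm{kl}$ shows that $1-p$ and $1-q$ lie in $[Z_j/(4s),9Z_j/(4s)]$, and that $q\le2\theta_j+8\ell/Z_j$. By Lemma 5,

$$\varphi(\overline z_{j,t})-\varphi(\underline z_{j,t})\le\frac{q-p}{1-q}\lesssim\sqrt{\frac\ell{Z_j}\Big(\theta_j+\frac\ell{Z_j}\Big)}.$$

Let $u=\sum_{j\in I_t}\ell/Z_j$. The list is unresolved and $\sum_{j\in I_t}\theta_j\le\ell$, so the Cauchy-Schwarz inequality gives $u(\ell+u)\gtrsim1$. Thus $u\gtrsim1/\ell$, which proves (10).

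A round with no click increments $Z_j$ for every displayed item. So the left side of (10), summed over the counted rounds, is at most $L(1+\log n)$. Hence there are $\lesssim\ell^3L$ such rounds. ∎
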